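# Localization of Ill-Conditioning in Sparse Box-Constrained Complementarity Problems with Random Data and Its Application to Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear complementarity problem

$$u=P_\Omega[u-(Mu+q)],\qquad \Omega=[0,1]^l,$$

where $M$ is normalized, has a graph of bounded degree, and is symmetric positive semidefinite or, more generally, satisfies a sector condition. The matrix may be singular. The components of $q$ are independent, with densities bounded above and below on a fixed interval. Gaussian noise of any fixed variance, added to a bounded vector, qualifies. We prove that, with high probability, all ill-conditioning is confined to clusters of $O(\log l)$ variables. In the other variables the problem has a global growth constant of order at least $1/\log^2 l$. If the graph has polynomial growth, as grids of fixed dimension do, the solution can be computed to accuracy $\varepsilon$ in $l\,\mathrm{polylog}(l/\varepsilon)$ arithmetic operations, whatever the condition number of $M$. We also prove that He's projection and contraction method needs only polylogarithmically many iterations on his random obstacle problems.

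**Key Words.** Linear complementarity problem, Projection and contraction, Smoothed analysis, Determinantal measure, Localization.

## 1. Introduction

Let $L=\{1,\dots,l\}$ and $\Omega=[0,1]^l$, and let $P_\Omega$ be the projection onto $\Omega$. For a positive semidefinite matrix $M$, not necessarily symmetric, we consider the problem

$$\text{(BLCP)}\qquad u=P_\Omega[u-(Mu+q)].\tag{1}$$

For symmetric $M$ this is the general convex quadratic program over a box.

He [6] tested his projection and contraction method on random obstacle problems with box constraints. When $l$ grew from 100 to 6400, the iteration count at the highest accuracy stayed between 110 and 175, although the condition number of his matrix is proportional to $l$. Worst-case theory does not predict this. Even active set methods can slow down under mesh refinement [12].

Our objective is to show that a form of this behavior holds for every sparse symmetric positive semidefinite matrix once $q$ is random. The *graph* of $M$ joins $i\ne j$ if $M_{ij}\neq0$ or $M_{ji}\ne0$. We make three assumptions.

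**(A1)** $M$ is positive semidefinite and, for some $\gamma\geq 1$ and all $x,y$,
$$|x^TMy|\le\gamma\,(x^TMx)^{1/2}(y^TMy)^{1/2}.$$

**(A2)** The graph has degree at most $\Delta$, and all absolute row and column sums of $M$ are at most 1.

**(A3)** The $q_i$ are independent and have densities $f_i$ with $\theta\le f_i\le1/\theta$ on $[-3,3]$.

Every symmetric positive semidefinite matrix satisfies (A1) with $\gamma=1$. For (A3), take any vector in $[-1,1]^l$ and add independent noise of scale $\sigma\le1$. Gaussian noise gives $\theta=e^{-9/\sigma^2}$, and Cauchy noise gives $\theta=\sigma/54$.

We say that the graph has *growth exponent* $d$ if every ball of radius $r\geq 1$ has at most $(2r)^d$ vertices. Every stencil of bounded range on a grid of fixed dimension has such an exponent.

The main result, Theorem 1, is the following. Fix $\gamma,\Delta,\theta$. With high probability there is a set $D\subset L$, whose connected components have $O(\log l)$ vertices, such that the solution $u^*$ satisfies

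$$(u-u^*)^T(Mu+q)\ \ge\ \frac{\text{const}}{\log^2l}\sum_{i\notin D}(u_i-u_i^*)^2\qquad\text{for all }u\in\Omega .\tag{2}$$

Nothing is assumed about the small eigenvalues of $M$, whose kernel may have dimension proportional to $l$. The noise may be so weak that the free variables form a giant connected set.

Section 2 finds the distribution of the multipliers, and Section 3 proves (2). Section 4 deduces convergence rates for projection methods. Section 5 gives the nearly linear algorithm for graphs with a growth exponent. Section 6 discusses earlier work, and Section 7 shows that two features of the result cannot be improved.

Throughout, $H=\frac12(M+M^T)$, so that $0\preceq H\preceq I$ under (A1) and (A2). For $B\subset L$, the matrix $A_B$ is a principal submatrix of $A$, the vector $x_B$ is $x$ with the entries outside $B$ set to zero, and $I_B$ is the diagonal indicator matrix of $B$. Empty determinants equal 1, and $\|\cdot\|$ is the Euclidean norm.

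## 2. The Distribution of the Multipliers

Let $u^*$ solve (1), and put

$$w^*=Mu^*+q,\qquad s_i=\min\{|w_i^*|,1\},\qquad E(x)=x^THx+\sum_is_ix_i^2 .$$

For $u\in\Omega$ and $e=u-u^*$ we have $e_iw_i^*=|e_i||w^*_i|\ge s_ie_i^2$. Therefore

$$e_i(Mu+q)_i\ge e_i(Me)_i+s_ie_i^2,\qquad e^T(Mu+q)\ge E(e).\tag{3}$$

It thus suffices to bound the random quadratic form $E$ from below.

For $t\in[0,1]^l$ let $F(t)=\{i: t_i=0\}$, and call $t$ *admissible* if $\det H_{F(t)}>0$. Raising a coordinate preserves admissibility. Let $t^{[R]}$ be $t$ with the coordinates in $R$ replaced by 1. Let $\nu$ be Lebesgue measure on $(0,1)$ plus unit atoms at 0 and 1.

A random vector in $[0,1]^l$ is called *$c$-determinantal*, where $0<c\le1$, if its density with respect to $\nu^l$ has the form

$$\det H_{F(t)}\cdot g(t),$$

with $g(t)\ge c\,g(t')$ whenever $t,t'$ are admissible and differ in one coordinate.

**Lemma 1.** *Under* (A1)–(A3), *the solution is almost surely unique, and $s$ is $c$-determinantal with $c=\theta^{2\Delta+2}/(2\gamma^2)$.*

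*Proof.* The solution set is nonempty and convex. The *pattern* of a solution consists of its free set $F=\{i:0<u_i<1\}$ and its values outside $F$. For a fixed pattern,
$$(u_F,w_{L\setminus F})\mapsto q=w-Mu$$
is an affine map whose Jacobian has modulus $\det M_F$.

The images of the singular patterns are null sets. So are the images of the points with $w_i=0$ for some $i\notin F$. If there are two solutions, then there are infinitely many, and two of them share a pattern, which must be singular. Hence, almost surely, the solution is unique and its free set is $F(s)$.

By change of variables, $s$ has the density $\det M_{F(s)}\,g_0(s)$, where

$$g_0(s)=\int\prod_ik_i(s_i,u)\prod_im_{s_i}(du_i).$$

Here $m_0$ is Lebesgue measure on $[0,1]$, and $m_{s_i}$ is counting measure on $\{0,1\}$ for $s_i>0$. The factors are

$$k_i=\begin{cases}f_i(\pm s_i-(Mu)_i)&\text{if } s_i<1,\\ \Pr\{\pm(q_i+(Mu)_i)\ge1\}&\text{if } s_i=1,\end{cases}$$

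with the sign $+$ for $u_i=0$ and $-$ otherwise. Since $|(Mu)_i|\le1$, every factor lies in $[\theta,1/\theta]$. At most $\Delta+1$ factors involve $s_i$ or $u_i$. A change of $s_i$ therefore changes $g_0$ by a factor of at most $2\theta^{-2\Delta-2}$.

It remains to replace $M$ by $H$. By (A1), $x^THx=0$ implies $Mx=0$, so $M_F$ is singular exactly when $H_F$ is. Let $i\notin F$ and let $H_{F\cup i}$ be nonsingular. Among the vectors supported on $F\cup i$ with $i$th entry 1, let $x$ satisfy $(Mx)_F=0$ and let $y$ minimize $y^THy$. Then

$$\frac{\det M_{F\cup i}}{\det M_F}=x^THx=y^TMx,\qquad \frac{\det H_{F\cup i}}{\det H_F}=y^THy .$$

Minimality and (A1) give $y^THy\le x^THx\le\gamma^2y^THy$. Thus $g=g_0\det M_F/\det H_F$ has the required property. □

The multipliers are dependent. The next lemma shows that independent ones can nevertheless be split off, and that what remains is still determinantal. A *$p$-sample* is a random subset of $L$ containing each index independently with probability $p$.

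**Lemma 2.** *Let $s$ be $c$-determinantal and $p=c/12$. On an enlarged probability space there are a $2p$-determinantal vector $t$ and two $p$-samples $\Pi_1,\Pi_2$, all three independent, such that*

$$s\ge t,\qquad s_i=1\quad\text{for } i\in\Pi_1\cup\Pi_2 .\tag{4}$$

*Proof.* Given $s$, let $F=F(s)$ and $J=\{i:s_i=1\}$. Put $t_i=s_i$ outside $J$. Draw the coordinates in $J$ with density
$$\frac{\det H_{F(t)}}{Z(s)\det H_F}$$
with respect to $\nu^J$, where $Z(s)$ is the normalizing constant. Clearly $t\le s$.

Let $A[R]$ consist of the columns of $H^{1/2}$ indexed by $R$. Let $P$ be the orthogonal projector onto the orthogonal complement of the range of $A[F]$. Since $\nu((0,1])=2$, factorization of Gram determinants gives

$$Z(s)=\sum_{R\subset J}2^{|J\setminus R|}\det\big(A[R]^TPA[R]\big)=\det\big(2I+A[J]^TPA[J]\big).$$

Start from a state with $0<s_i<1$. Changing $s_i$ to 1 borders the last matrix and multiplies $Z$ by a number in $[2,3]$. Changing $s_i$ to 0 subtracts a positive semidefinite matrix of rank and norm at most 1, and multiplies $Z$ by a number in $[2/3,1]$. Consequently, for admissible states, $h=g/Z$ changes by a factor of at most $5/c$ when one coordinate changes.

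Let $R=\{i\in J:t_i<1\}$, so that $s=t^{[R]}$. The pair $(t,R)$ has the density

$$\det H_{F(t)}\cdot h(t^{[R]}),\qquad R\subset\{i:t_i<1\}.\tag{5}$$

The determinant in (5) does not depend on $R$. Suppose $t_i<1$, and condition on $t$ and $R\setminus\{i\}$. Then $i\in R$ with probability at least $1/(1+5/c)\ge 2p$. If $t_i=1$, then $i\in J$ always. Exposing the coordinates one at a time, we can therefore couple $J$, given $t$, so that it contains two independent $p$-samples. Their conditional law does not depend on $t$.

Finally, the density of $t$ is $\det H_{F(t)}\,g'(t)$, where $g'(t)=\sum_Rh(t^{[R]})$. Fix all coordinates except $t_i=x$, and let $a(x)$ be the part of this sum with $i\notin R$. Then $g'=a(x)+a(1)$ for $x<1$, and $g'=a(1)$ for $x=1$. The admissible values of $a$ differ by factors of at most $5/c$. Those of $g'$ therefore differ by factors of at most $6/c=1/(2p)$. □

## 3. The Defect Set

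The three objects of Lemma 2 play different roles. The vector $t$ limits the number of nearly singular directions in any set of variables. The sample $\Pi_1$ confines these directions to small clusters. The sample $\Pi_2$ turns a bound on diagonal entries into a bound on a quadratic form.

**Lemma 3.** *Let $t$ be $2p$-determinantal and $0<\lambda\le1/e$. Put $v_i=0$ if $t_i=0$, and $v_i=\max\{t_i,\lambda\}$ otherwise. Then $X=H+\operatorname{diag}(v)$ is almost surely positive definite, and $\Pr\{v\ne t\}\le l\lambda/(4p)$. Moreover, for every $B\subset L$,*

$$\mathbb E\det\big(I+(X^{-1})_B\big)\le K_0^{|B|},\qquad K_0=2p^{-2}\ln(1/\lambda).\tag{6}$$

*Proof.* Let $F=F(t)$. Almost surely $H_F$ is positive definite, and then so is $X$. Let $\Gamma$ be $H_F^{-1}$ extended by zeros, and let $y_j$ be the $j$th column of $I-\Gamma H$. Invert $X$ by blocks and drop the positive semidefinite Schur complement of $H_F$ in $H$. This gives

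$$X^{-1}\preceq\Gamma+\sum_{j\notin F}\frac{y_jy_j^T}{v_j}.$$

Since $H^2\preceq H$ and $\Gamma H\Gamma=\Gamma$, we also have

$$\sum_{j\notin F}y_jy_j^T\preceq(I-\Gamma H)(I-\Gamma H)^T\preceq2I+2\Gamma .$$

Given $F$, any $k$ coordinates of $t$ outside $F$ have a joint density of at most $(4p)^{-k}$ with respect to $\nu^k$ on $(0,1]^k$. This proves the bound on $\Pr\{v\neq t\}$. It also shows that a product of $k$ distinct factors $1/v_j$ has conditional mean at most $\eta^k$, where
$$\eta=\frac{2+\ln(1/\lambda)}{4p}.$$

By the Cauchy–Binet formula, $\det(I+\Gamma+\sum_j\tau_jy_jy_j^T)_B$ is a multiaffine polynomial in the $\tau_j$ with nonnegative coefficients. Therefore

$$\mathbb E\big[\det(I+(X^{-1})_B)\mid F\big]\le(1+2\eta)^{|B|}\det(I+\Gamma_B).$$

Jacobi's identity gives
$$\det(I+\Gamma_B)=\sum_{R\subset B\cap F}\frac{\det H_{F\setminus R}}{\det H_F}.$$
In the expectation, the denominator cancels against the density $\det H_F\cdot g'(t)$ of $t$. For fixed $R$ we use $g'(t)\le(2p)^{-|R|}g'(t^{[R]})$ and obtain

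$$\mathbb E\Big[\mathbf 1_{R\subset F}\frac{\det H_{F\setminus R}}{\det H_F}\Big]\le(2p)^{-|R|}\Pr\{t_i=1\text{ for all }i\in R\}\le(2p)^{-|R|}.$$

Summing over $R$ proves (6), because $(1+2\eta)(1+1/(2p))\le K_0$. □

Let $\psi$ be a nondecreasing function on $[1,\infty)$, with concave logarithm, that bounds the number of vertices in a ball of radius $r$. We can always take $\psi(r)=(\Delta+1)^r$. For growth exponent $d$ we take $\psi(r)=(2r)^d$.

**Lemma 4.** *Let the random positive definite matrix $X$ satisfy* (6), *and let $\Pi_1$ be an independent $p$-sample. Put*

$$K=\frac{4e^2}{p}\,\psi(4/p)\,K_0,\qquad D=\big\{i:[(X+I_{\Pi_1})^{-1}]_{ii}>K\big\}.$$

*A given vertex $o$ lies in a component of $D$ with at least $m$ vertices with probability at most $2e^{-pm/8}$.*

*Proof.* Condition on $X$. We grow a connected set $O$, initially empty, and write $B=O\cap\Pi_1$. A vertex $i\notin O$ is *eligible* if it is $o$ or a neighbor of $O$, and
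$$[(X+I_B)^{-1}]_{ii}>K .$$
At each step we add the least eligible vertex to $O$. Only then do we reveal whether it belongs to $\Pi_1$.

Since $B\subset\Pi_1$, every vertex of $D$ satisfies the displayed inequality at every step. If the component of $o$ in $D$ has at least $m$ vertices, the process therefore lasts at least $m$ steps. The revealed indicators are independent. Hence the probability that $m$ steps are made and give $|B|<pm/2$ is at most $e^{-pm/8}$.

Each addition to $B$ multiplies $\det(X+I_B)$ by more than $K$. In the remaining case, the first $k=\lceil pm/2\rceil$ additions therefore form a set $B$ with

$$\det\big(I+(X^{-1})_B\big)=\frac{\det(X+I_B)}{\det X}>K^k.\tag{7}$$

We count the possible sets $B$. Each lies in a connected set of $m$ vertices containing $o$, so it is visited by a walk from $o$ of length at most $2m-2$. The first visiting times can be chosen in at most $\binom{2m}{k}\le(4e/p)^k$ ways. Given these times, Jensen's inequality shows that the vertices can be chosen in at most $\psi(2m/k)^k\le\psi(4/p)^k$ ways.

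By (6) and Markov's inequality, a fixed set satisfies (7) with probability at most $(K_0/K)^k$. The union bound is at most $e^{-k}\le e^{-pm/2}$. □

**Lemma 5.** *Let $Y$ be a fixed positive definite matrix with $(Y^{-1})_{ii}\le K$ for $i\in U$, where $K\ge1$. Let $\Pi$ be a $p$-sample and $\tau\ge1$. With probability at least $1-le^{-\tau/8}$,*

$$Y+I_\Pi\succeq\frac{p}{2K\tau}I_U .$$

*Proof.* We use the matrix Chernoff inequality [18]. If independent positive semidefinite $l\times l$ matrices have norms at most $1/\tau$ and their sum has mean $I$, then the sum is at least $I/2$ with probability at least $1-le^{-\tau/8}$.

Let $a=1/(K\tau)\le1$. The matrix $Y+aI_{\Pi\cap U}$ has mean $N=Y+apI_U$. After congruence by $N^{-1/2}$, each random rank-one term has norm at most $a(N^{-1})_{ii}\le1/\tau$. The term $Y$ can be divided into sufficiently small deterministic pieces. Hence, with the stated probability,
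$$Y+I_\Pi\succeq \tfrac12N\succeq\tfrac12ap\,I_U.\qquad\square$$

**Theorem 1.** *Assume* (A1)–(A3). *Let $0<\delta\le1/3$ and $\Lambda=\ln(l/\delta)$. There is a constant $C=C(\gamma,\Delta,\theta)\ge1$ with the following property. Put*

$$b=C\Lambda,\qquad \mu=\frac1{C\Lambda^2},\qquad \mu_0=\frac{\delta}{Cl\Lambda}.$$

*With probability at least $1-\delta$, the solution is unique, and there is a set $D$ whose components have at most $b$ vertices such that*

$$E(x)\ge\mu\|x_{L\setminus D}\|^2,\qquad E(x)\ge\mu_0\|x\|^2\qquad\text{for all }x\in R^l.\tag{8}$$

*For graphs with growth exponent $d$ we can take $C=(\gamma/\theta)^{c(d)}$, where $c(d)$ depends only on $d$.*

*Proof.* Take $p,t,\Pi_1,\Pi_2$ from Lemmas 1 and 2. Take $X$ from Lemma 3 with $\lambda=p\delta/l$, and $D$ from Lemma 4. Each of the following statements fails with probability at most $\delta/4$.

1. $X=H+\operatorname{diag}(t)$. This is Lemma 3.
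2. $X\succeq\delta I/(4lK_0)$. This follows from Markov's inequality, since (6) gives $\mathbb E\operatorname{tr}X^{-1}\le lK_0$.
3. The components of $D$ have at most $(8/p)\ln(8l/\delta)$ vertices. This is Lemma 4 with a union bound.
4. $X+I_{\Pi_1}+I_{\Pi_2}\succeq pI_{L\setminus D}/(2K\tau)$, where $\tau=8\ln(4l/\delta)$. This is Lemma 5, applied conditionally on $X$ and $\Pi_1$.

By (4) and the first statement,

$$H+\operatorname{diag}(s)\succeq X,\qquad 3\big(H+\operatorname{diag}(s)\big)\succeq X+I_{\Pi_1}+I_{\Pi_2}.$$

Since $K_0\le2\Lambda/p^3$, this proves (8), with $C$ polynomial in $1/p$ and $\psi(4/p)$. For growth exponent $d$ we have $\Delta<2^d$ and $\psi(4/p)=(8/p)^d$. Together with $\theta\le1/6$, this gives the last assertion. □

Inequality (2) follows from (3) and (8).

## 4. Convergence of Projection Methods

He [6, Section 7] asked how the scaling matrices of a projection method should be chosen. Theorem 1 shows that a block diagonal scaling with very small blocks suffices for the present problems. Write $\|x\|_G^2=x^TGx$ and consider the scaled projection iteration

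$$u^{(k+1)}=\arg\min_{v\in\Omega}\Big\{\alpha\,v^T(Mu^{(k)}+q)+\tfrac12\|v-u^{(k)}\|_G^2\Big\},\qquad\alpha=\frac1{2\gamma^2}.\tag{9}$$

**Theorem 2.** *On the event of Theorem* 1, *let $G$ be block diagonal, equal to $H_D+\mu_0I$ on $D$ and to $I$ on $L\setminus D$. Then* (9) *splits into problems with at most $b$ variables. For every $u^{(0)}\in\Omega$,*

$$\|u^{(k+1)}-u^*\|_G^2\le\Big(1+\frac{\mu}{12\gamma^2}\Big)^{-1}\|u^{(k)}-u^*\|_G^2 .$$

*Proof.* The splitting holds because $H_D$ is block diagonal over the components of $D$. We have $H\preceq2G$ and
$$x_D^THx_D\le2x^THx+2\|x_{L\setminus D}\|^2.$$
With (8) this gives

$$\|x\|_G^2\le6E(x)/\mu .\tag{10}$$

Let $e=u^{(k+1)}-u^*$ and $z=u^{(k+1)}-u^{(k)}$. By (3) and (A1),

$$e^T(Mu^{(k)}+q)\ge E(e)-e^TMz\ge\tfrac12E(e)-\gamma^2\|z\|_G^2 .$$

Optimality in (9) gives $e^TGz+\alpha e^T(Mu^{(k)}+q)\le0$. Since
$$2e^TGz=\|e\|_G^2+\|z\|_G^2-\|e-z\|_G^2,$$
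we obtain $\|e\|_G^2+\alpha E(e)\le\|e-z\|_G^2$. Now apply (10). □

This $G$ depends on the solution, so Theorem 2 is an existence statement. The methods in the rest of the paper do not need to know $D$.

We turn to He's unscaled Algorithm PC, written for an arbitrary box $\Omega$. Put

$$w=Mu+q,\qquad r=u-P_\Omega[u-w],\qquad\varphi=r^Tw,\qquad g=M^Tr+w .$$

Obtain $\hat g$ from $g$ by setting $g_i$ to zero whenever $u_i$ is at a bound and $-g_i$ points out of the box. The step is
$$u^+=P_\Omega[u-\rho\hat g],\qquad \rho=\varphi/\|\hat g\|^2 .$$

We recall the estimates of [6]. Each coordinate satisfies $r_iw_i\ge r_i^2$. With $e=u-u^*$,
$$e^T\hat g\ge e^Tg=\varphi+(u-r-u^*)^Tw^*+e^TMe\ge\varphi .$$
It follows that

$$\varphi\ge\|r\|^2,\qquad\|u^+-u^*\|^2\le\|e\|^2-\varphi^2/\|\hat g\|^2 .\tag{11}$$

The difficulty is that $\|\hat g\|$ need not be small near the solution.

**Theorem 3.** *Let $M$ be positive semidefinite, $\Omega$ a box, and $0<\omega\le1$. Suppose that*
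$$(u-u^*)^T(Mu+q)\ge\omega\|u-u^*\|^2\qquad\text{for all }u\in\Omega .$$
*Then Algorithm PC reaches $\|u^{(k)}-u^*\|\le\varepsilon$ within*

$$O\Big(\omega^{-4}\ln^3\Big(2+\frac{\|w^*\|+\|u^{(0)}-u^*\|}{\omega\varepsilon}\Big)\Big)$$

*iterations. The implied constant depends only on $\|M\|$.*

*Proof.* The constants $C_j\ge1$ below depend only on $\|M\|$. For $v=u-r$, the projection inequality gives
$$\omega\|v-u^*\|^2\le(v-u^*)^T(r-Mr).$$
Hence $\|e\|\le C_1\|r\|/\omega$. Also $\|r\|\le C_1\|e\|$.

Consider $T\ge1$ consecutive steps, with iterates indexed by $k=0,\dots,T$. Let $a=\|e^{(0)}\|\ge\varepsilon$, and suppose that the error stays above $a/2$. Then
$$\varphi_k\ge\underline\varphi:=\big(\omega a/(2C_1)\big)^2 .$$
Put

$$m_i=\max_k\big(|e_i^{(k)}|+|(Me^{(k)})_i|+|(M^Tr^{(k)})_i|\big),\qquad J=\{i:|w_i^*|>2m_i\}.$$

The coordinates outside $J$ contribute at most $9\|m\|^2\le Q:=C_2Ta^2$ to $\|\hat g\|^2$.

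For $i\in J$, the ratios $g_i/w_i^*$ and $w_i/w_i^*$ lie in $[1/2,3/2]$, and $r_i=e_i$. Such a coordinate moves toward the bound $u_i^*$ by at least $\rho|w_i^*|/2$ at each step until it reaches that bound, and then stays there. Define

$$W_k=\sum_{i\in J,\ e_i^{(k)}\ne0}(w_i^*)^2,\qquad\Psi_k=2\underline\varphi+\sum_{i\in J}|w_i^*e_i^{(k)}| .$$

Both sequences are nonincreasing, and $\varphi_k\ge\Psi_k/4$. If $W_k\ge Q$, then $\|\hat g^{(k)}\|^2\le4W_k$, and so

$$\Psi_{k+1}\le\Psi_k-\tfrac12\rho_kW_{k+1}\le\Psi_k\Big(1-\frac{W_{k+1}}{32W_k}\Big).$$

In that case either $W$ halves or $\Psi$ is multiplied by at most $63/64$. Thus $W_k\Psi_k$ decreases geometrically for as long as $W_k\ge Q$.

During that time the product is at least $2a^2\underline\varphi$. Initially it is at most $\|w^*\|^2(2\underline\varphi+a\|w^*\|)$. Let $T$ be $C_3$ times the logarithm in the statement, rounded up. Then some $k<T$ has $W_k<Q$. By (11), this step reduces the squared error by at least
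$$\underline\varphi^2/(4Q)\ge\omega^4a^2/(C_4T).$$

Every $T$ steps therefore either halve the error or multiply its square by at most $1-\omega^4/(C_4T)$. The bound follows. □

Theorem 3 has two applications.

*Locally elliptic matrices.* Assume (A1)–(A3). Suppose also that $H_B\succeq\beta I$, with $0<\beta\le1$, for every connected $B$ with $|B|\le b$. On the event of Theorem 1 we then have $G\succeq\beta I$, and (3) and (10) give $\omega=\beta\mu/6$. If $1/\beta$ is polynomial in $b$, the iteration count is polylogarithmic in $l$, $1/\delta$, $1/\varepsilon$, and $1+\|q\|$.

*The test problems of* [6]. There $M$ is the five-point matrix on an $N\times N$ grid, and the box has sides at most 20. The multipliers are drawn directly, so (A3) does not apply, but Lemma 5 does.

Read the random choices in [6] as independent and uniform. Then $\Pi=\{i:|w_i^*|\ge5\}$ is a $\frac14$-sample, and
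$$e^T(Mu+q)\ge\tfrac14e^T(M+I_\Pi)e .$$
Expansion in the sine eigenvectors gives
$$(M^{-1})_{ii}=O\Big(\sum_{j,k=1}^N(j^2+k^2)^{-1}\Big)=O(\ln N).$$
By Lemma 5, $1/\omega=O(\ln^2(N/\delta))$ with probability at least $1-\delta$. Algorithm PC therefore needs only $\mathrm{polylog}(N/(\delta\varepsilon))$ iterations from every starting point in the box.

## 5. Application to Problems on Meshes

We now drop the ellipticity assumption. For $u\in\Omega=[0,1]^l$ define the local measure functions

$$\varphi_j(u)=\max_{0\le v\le1}(u_j-v)(Mu+q)_j\ge0 .$$

Let $B(i,r)$ be the graph ball of radius $r$ about $i$. The next theorem says that the conditions in a small ball determine $u_i^*$ accurately, whatever the values outside the ball.

**Theorem 4.** *On the event of Theorem* 1, *let $0<\varepsilon<1$ and put*

$$n=\Big\lceil\frac{2\gamma^2}{\mu}\ln\frac{2\gamma^2l}{\mu_0\varepsilon^2}\Big\rceil,\qquad r=(n+1)(b+1),\qquad\zeta=\frac{\mu\mu_0\varepsilon^2}{8\gamma^2}.\tag{12}$$

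*For every $i\in L$ and every $u\in\Omega$,*

$$\sum_{j\in B(i,r)}\varphi_j(u)\le\zeta\quad\Longrightarrow\quad|u_i-u_i^*|\le\varepsilon .$$

*Here $r=O(\Lambda^3\ln(l/(\delta\varepsilon)))$ for fixed $\gamma,\Delta,\theta$.*

*Proof.* For $T\subset L$, let $\partial T$ be the set of vertices outside $T$ that are adjacent to $T$. Let $\overline T$ be the union of $T$ with all components of $D$ that meet $T\cup\partial T$. Then $\partial\overline T$ is disjoint from $D$. Put
$$T_0=\overline{\{i\}},\qquad T_{k+1}=\overline{T_k\cup\partial T_k}.$$
For $k\le n$ we have $T_k\subset B(i,r)$.

Let $e=u-u^*$ and $T=T_k$ with $k\le n$. Since $\varphi_j(u)\ge e_j(Mu+q)_j$, summing the first inequality of (3) over $T$ gives
$$E(e_T)+e_T^TMe_{\partial T}\le\zeta .$$
By (A1), the second term has modulus at most $\frac12E(e_T)+\frac12\gamma^2\|e_{\partial T}\|^2$. With $a_k=\|e_{T_k\setminus D}\|^2$, we conclude from (8) that

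$$\mu a_k\le E(e_{T_k})\le\gamma^2(a_{k+1}-a_k)+2\zeta .\tag{13}$$

Rearranging, we get
$$a_k-2\zeta/\mu\le(1+\mu/\gamma^2)^{-1}(a_{k+1}-2\zeta/\mu).$$
Since $a_{n+1}\le l$, it follows that
$$a_1\le2\zeta/\mu+l\exp\big(-n\mu/(2\gamma^2)\big).$$
The second inequality of (8), together with (13) for $k=0$, now yields

$$\mu_0e_i^2\le\gamma^2a_1+2\zeta\le\gamma^2l\exp\big(-n\mu/(2\gamma^2)\big)+4\gamma^2\zeta/\mu\le\mu_0\varepsilon^2 .\qquad\square$$

**Algorithm LS** (Local Solution Method)

Given $\varepsilon$ and $\delta$, take $r$ and $\zeta$ from (12). Replace each $q_j$ by its projection onto $[-2,2]$. For each $i\in L$ independently:

1. Let $B=B(i,r)$, and set $u_j=0$ outside $B$.
2. Find values $u_j\in[0,1]$, $j\in B$, with $\sum_{j\in B}\varphi_j(u)\le\zeta$.
3. Output $\tilde u_i=u_i$.

**Theorem 5.** *Assume* (A1)–(A3), *and let the graph have growth exponent $d$. Let $0<\varepsilon<1$ and $0<\delta\le1/3$. With probability at least $1-\delta$, Algorithm LS returns $\tilde u$ with $\|\tilde u-u^*\|_\infty\le\varepsilon$. Each component costs at most*

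$$\Big(\frac\gamma\theta\ln\frac{l}{\delta\varepsilon}\Big)^{c'(d)}$$

*arithmetic operations, where $c'(d)$ depends only on $d$.*

*Proof.* If $|q_j|>2$, then $u_j^*$ is at a bound and $s_j=1$, both before and after the projection of $q$. Thus $u^*$ remains a solution with the same vector $s$. The proof of Theorem 4 uses only (3), (8), (A1), and (A2), so it applies and gives the accuracy.

In Step 2 the function to be made small is

$$u^T(Mu+q)+\sum_{j\in B}\max\{0,-(Mu+q)_j\}.$$

It is convex on $[0,1]^B$, with values in $[0,3|B|]$. Its minimum is zero, because the local box problem is solvable. The ellipsoid method [11] reaches the value $\zeta$ in a number of operations polynomial in $|B|$ and $\ln(1/\zeta)$. Finally, $|B|\le(2r)^d$ and $C=(\gamma/\theta)^{c(d)}$. □

For Cauchy noise this bound is polynomial in $1/\sigma$. For Gaussian noise it contains a factor $\exp(O(1/\sigma^2))$.

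## 6. Relationship to Earlier Work

Nearly linear algorithms are known for constrained quadratic programs with Laplacian structure [1], and they need no randomness in the data. For a general positive definite matrix on a grid, nested dissection [9] solves one linear system in $O(l^{3/2})$ operations in two dimensions and $O(l^2)$ in three, using classical matrix multiplication. Theorem 5 requires no sign pattern, diagonal dominance, or definiteness.

Smoothed analysis was introduced by Spielman and Teng [17]. Its bounds for condition numbers, such as those in [2], are polynomial in the dimension. Theorem 1 has such a bound in $\mu_0$, but it gives a polylogarithmic one outside small clusters.

Shin, Anitescu, and Zavala [14] prove exponential decay of sensitivity under second-order regularity conditions, with a rate that depends on the regularity constants. Gamarnik, Goldberg, and Weber [3] prove decay of correlations in random decision networks when the randomness is strong relative to the interactions. Theorem 4 needs neither hypothesis.

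Several of our tools are borrowed.

- Lemma 3 is an analogue of Minami's determinant estimate for random Schrödinger operators [10], [4]. Here the random potential comes from the multipliers and is not independent.
- Lemma 2 is modeled on the independent thinning of exactly determinantal processes [8].
- Lemma 5 is leverage score sampling [16]. Its consequence for the five-point matrix is a weak form of the Lifshitz tail effect [15].
- The product argument in Theorem 3 follows Radzik [13].
- Inequality (13) is Widman's hole-filling device [19].

To our knowledge, the localization in Theorem 1 and the resulting complexity bounds are new.

## 7. Two Examples

**Example 1** (Clusters of logarithmic size occur). Let $A$ be the $m\times m$ bidiagonal matrix with 1 on the diagonal and $-2$ below it. Let $M$ consist of $\lfloor l/m\rfloor$ diagonal blocks $A^TA/9$, padded by an identity matrix. Assume (A3) and take
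$$m=\Big\lfloor\frac{\ln l}{2\ln(9/\theta)}\Big\rfloor .$$

Since $\det A=1$, each block is entirely free with probability at least $(\theta/9)^m\ge l^{-1/2}$. The blocks are independent, so some block is entirely free with probability tending to 1.

On that block, the vector $x_j=2^{j-1}$ has $E(x)=1/9$. The first inequality of (8) therefore forces $D$ to contain all $j$ with $4^{j-1}>1/(9\mu)$. If $1/\mu$ is polylogarithmic, these indices form a path of $m-O(\ln\ln l)$ vertices. Hence the order of $b$ is best possible.

The example also shows that blocks are needed in Theorem 2. Every diagonal $G$ with $H\preceq2G$ satisfies
$$x^TMx/x^TGx\le2\cdot4^{1-m}.$$
Started from $u^*$ plus a small multiple of $x$, a step of (9) reduces the $G$-norm of the error by a fraction of at most $l^{-\kappa}$. This holds for large $l$, with $\kappa=\kappa(\theta)>0$. Optimizing a diagonal scaling [7], [5] does not help here.

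**Example 2** (The dependence on Gaussian noise is exponential). Let $M$ be $1/20$ times the Dirichlet difference Laplacian on $\{1,\dots,N\}^5$. Let $\mathbf 1$ be the vector of ones and $\xi$ a standard Gaussian vector, and put
$$q=-\tfrac12M\mathbf 1+\sigma\xi .$$
The sine expansion gives
$$(M^{-2})_{ii}=O\Big(N^{-1}\sum_{k\in\{1,\dots,N\}^5}\|k\|^{-4}\Big)=O(1).$$

Take $N=\lfloor\exp(\kappa/\sigma^2)\rfloor$, with a small absolute constant $\kappa>0$. A union bound shows that $\frac12\mathbf 1-\sigma M^{-1}\xi$ lies in the interior of $\Omega$ with probability tending to 1 as $\sigma\to0$. In that case $s=0$, and the lowest unit eigenvector $x$ has $E(x)=O(N^{-2})$.

Suppose $b<N/8$. In the central cube of side $N/2$, every run of $\lfloor b\rfloor+1$ vertices parallel to an axis contains a vertex outside $D$. Thus $\|x_{L\setminus D}\|^2$ is at least of order $1/b$, and (8) forces $b/\mu$ to be at least of order $N^2$. If instead $b\ge N/8$, then $b/\mu\ge N/8$.

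For $\delta=1/3$ we have $b/\mu=C^2\Lambda^3$ and $\Lambda=O(\sigma^{-2})$. So $\ln C$ must be at least of order $\sigma^{-2}$, which matches the upper bound of Theorem 1.

## 8. Conclusions

Bounds on the variables and noise in $q$ together confine the ill-conditioning of a sparse sectorial complementarity problem to clusters of logarithmic size. On graphs of polynomial growth this gives a nearly linear algorithm. For locally elliptic matrices, the unscaled projection and contraction method already converges in polylogarithmically many iterations.

The constants are large, and we make no claim about the practical speed of Algorithm LS. The results under (A1)–(A3) do not cover unbounded variables or the skew-symmetric matrices of linear programming. On arbitrary graphs of bounded degree we have shown that a good block scaling exists, but not how to find it in nearly linear time.
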